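# The Exact Optimal Error of a Known Delay Schedule in Incremental Nonsmooth Convex–Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimax problems for a sum of $m$ Lipschitz convex–concave functions over compact convex sets in Euclidean spaces of unrestricted dimension. A schedule prescribes which component is evaluated at each step and how stale the evaluation point must be. For every schedule that is known in advance and gives both players the same delays, we determine exactly the best worst-case duality gap achievable by deterministic or randomized subgradient methods. It is the value of an explicit concave program, and a corrected incremental delayed subgradient method attains it to any prescribed tolerance. For stationary ergodic schedules, we identify the sharp constant in the rate $N^{-1/2}$, where $N$ is the number of steps. For $K$ cyclic passes with equal Lipschitz constants and a delay of $d\le mK$ steps, the normalized optimal error has order $\sqrt{(d+1)/(mK)}+1/(\sqrt{12}K)$, and both constants are sharp. We also obtain an exact semidefinite formula for known communication networks when the output need not be feasible; feasibility costs at most a factor of two.

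**Keywords:** delay; incremental method; minimax problem; oracle complexity; subgradient method

## 1. Introduction

This paper concerns the finite-sum problem

$$\min_{\mathbf u\in\mathcal X}\max_{\mathbf v\in\mathcal Y}F(\mathbf u,\mathbf v),\qquad F:=\sum_{i=1}^mF_i,\tag{1}$$

where agent $i$ holds a convex–concave function $F_i:\mathbb R^p\times\mathbb R^r\to\mathbb R$, and $\mathcal X,\mathcal Y$ are compact convex sets. Each $F_i$ is $B_i$-Lipschitz in either variable. We write $B=\sum_iB_i$, and $R$ for the sum of the radii of the two sets about the initial points.

For $m=1$, Nedić and Ozdaglar [2] analyzed the subgradient method for (1), and Arunrat and Nimana [3] allowed stale iterates. For minimizing one function without delay, the optimal order is classical [4]. The exact optimal error after $N$ evaluations is $BR/\sqrt{N+1}$, by Drori and Teboulle [5]; see also [6,7]. With delays, optimal errors are known up to constant factors for a single convex objective [8] and for a single Lipschitz monotone operator [9].

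For sums, the incremental subgradient method [10], which also has an asynchronous version [11], guarantees an error of order $BR/\sqrt K$ after $K$ passes. Recent work improves this rate for random permutations, while the guarantee for a fixed order remains that of the full subgradient method [12,13]. Woodworth and Srebro [14] proved a lower bound of order $BR/K$ for deterministic methods. For decentralized problems, optimal orders are known over classes of networks [15,16], and the worst case of a given algorithm can be studied by semidefinite programming [17].

Feesantia, Arunrat and Nimana [1] combined incremental steps with delays. In cycle $k$ of their method (IDSM), agent $i$ takes projected steps using

$$\widetilde\nabla_{\mathbf u}F_i(\mathbf u[k-\tau_i^k],\mathbf v[k])\qquad\text{and}\qquad\widetilde\nabla_{\mathbf v}F_i(\mathbf u[k],\mathbf v[k-\mu_i^k]).$$

Their bounds decay more slowly than $K^{-1/2}$ and depend on the delays only through a common upper bound. They close by asking how delay bounds should be selected. To compare two choices, one needs to know the best accuracy that each choice permits.

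We determine this accuracy for every known order of the agents and every known pattern of delays common to both players. In unrestricted dimension, the optimal error of a schedule $\mathcal S$ is exactly $R\,\mathcal E(\mathcal S)$, where $\mathcal E$ is the value of the concave program (2). To our knowledge, no exact formula was previously available for incremental methods, even without delays. In the same setting, we obtain the following consequences.

- For stationary ergodic schedules in which every agent occurs, $\sqrt N\,\mathcal E$ converges to a constant defined by a weighted interval-packing problem. No moment condition on the delays is needed.
- The pattern $\tau_i^k=k\bmod(\tau+1)$ used in the experiments of [1] is a worst possible pattern with delay bound $\tau$. If the $B_i$ are equal and $\tau+1$ divides $m$, then shifting its phase between agents removes the entire asymptotic cost of the delays.
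- For a cyclic order with equal $B_i$ and a delay of $d$ steps, accuracy $\varepsilon BR$ takes $\Theta((d+1)/\varepsilon^2+m/\varepsilon)$ evaluations for small $\varepsilon$. The classical guarantee is $O(m/\varepsilon^2)$ even when $d=0$.

Section 2 defines the model and the program. Section 3 presents the method, the exact formula, its asymptotics and its network version. Section 4 evaluates particular schedules, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean, $P_{\mathcal C}$ is the metric projection onto $\mathcal C$, and intervals consist of integers. Put $\mathcal Z=\mathcal X\times\mathcal Y$ and

$$\operatorname{gap}(\widehat{\mathbf u},\widehat{\mathbf v})=\max_{\mathbf v\in\mathcal Y}F(\widehat{\mathbf u},\mathbf v)-\min_{\mathbf u\in\mathcal X}F(\mathbf u,\widehat{\mathbf v}).$$

At a feasible point, the gap bounds the distance of $F(\widehat{\mathbf u},\widehat{\mathbf v})$ from the saddle value, which is the error studied in [1].

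**Assumption 1.** *Each $F_i$ is convex–concave and $B_i$-Lipschitz in each variable on $\mathbb R^p\times\mathbb R^r$, with $B_i>0$. The sets $\mathcal X,\mathcal Y$ lie within distances $R_{\mathbf u},R_{\mathbf v}$ of given points $\mathbf u_0\in\mathcal X$, $\mathbf v_0\in\mathcal Y$. We put $R=R_{\mathbf u}+R_{\mathbf v}$.*

A block of radius zero is simply omitted below, so convex minimization is included.

A *schedule* $\mathcal S$ lists agents $i_t$ and delays $d_t\in\mathbb N_0$ for $t=1,\dots,N$. Step $t$ has the *window* $I_t=[s_t,t]$, where $s_t=\max\{1,t-d_t\}$. At step $t$, a *method* receives the answer

$$\widetilde\nabla_{\mathbf u}F_{i_t}(\mathbf u_t,\mathbf v_t'),\qquad\widetilde\nabla_{\mathbf v}F_{i_t}(\mathbf u_t',\mathbf v_t).$$

The points $\mathbf u_t,\mathbf v_t$ are measurable functions of a random seed and the answers of steps before $s_t$. As in the IDSM, the opponent's points $\mathbf u_t',\mathbf v_t'$ may be fresh: they may use all answers before step $t$. The output uses all answers and lies in $\mathcal Z$. The method knows the schedule, the sets and the constants, and its computation is unrestricted. Define

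$$\operatorname{Err}(\mathcal S)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{gap}(\widehat{\mathbf u},\widehat{\mathbf v}).$$

The supremum runs over all dimensions, all problems satisfying Assumption 1 and all subgradient selections. In particular, the instance may depend on the schedule.

Give each agent $i$ a *terminal index* $N+i$, with $i_{N+i}=i$, $s_{N+i}=N+1$ and $I_{N+i}=\{N+1\}$. No evaluation is made at these indices.

Let $\rho$ be a positive probability vector on $[1,N+1]$, and let $a\in\mathbb R^{m\times N}$. Set

$$A_i(s)=\sum_{t<s}a_{it},\qquad Q_i(s)=B_i^2-\sum_{t<s}\frac{a_{it}^2}{\rho_t}.$$

Call $(\rho,a)$ *admissible* if $\sum_ia_{it}=0$ for every $t$ and $Q_i(N+1)\ge0$ for every $i$. For an interval $I$ with first point $s$, put $c_i(I)=A_i(s)+\sqrt{\rho(I)Q_i(s)}$. The *value of the schedule* is

$$\boxed{\ \mathcal E(\mathcal S)=\sup_{(\rho,a)\text{ admissible}}\ \sum_{i=1}^m\ \min_{j:\,i_j=i}c_i(I_j),\ }\tag{2}$$

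where $j$ ranges over $[1,N+m]$. This program is concave, because $Q_i(s)$ is concave and the geometric mean is concave and nondecreasing.

**Lemma 1.** *Let $(\rho,a)$ be admissible and let $\boldsymbol\xi=(\sqrt{\rho_t})_{t\le N+1}$. For an interval $I$ with first point $s$, define*

$$\mathbf h_i(I)=\sum_{t<s}\frac{a_{it}}{\sqrt{\rho_t}}\,\mathbf e_t+\sqrt{\frac{Q_i(s)}{\rho(I)}}\sum_{t\in I}\sqrt{\rho_t}\,\mathbf e_t.$$

*Then $\|\mathbf h_i(I)\|=B_i$ and $c_i(I)=\langle\mathbf h_i(I),\boldsymbol\xi\rangle\in[-B_i,B_i]$. If $I'\subset I$, then $c_i(I')\le c_i(I)$.*

**Proof.** The identities are direct, and $\|\boldsymbol\xi\|=1$. If $I'\subset I$, the two vectors agree before coordinate $s$. Their remaining parts are supported in $I$ and have norm $\sqrt{Q_i(s)}$. That of $\mathbf h_i(I)$ is a nonnegative multiple of the restriction of $\boldsymbol\xi$ to $I$, so the Cauchy–Schwarz inequality applies. □

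Hence $\mathcal E$ is nondecreasing in the delays. Let $T_i$ be the set of indices of agent $i$ whose window contains no other window of that agent. The minimum in (2) may be restricted to $T_i$. Along $T_i$, both endpoints of the windows strictly increase.

We use two standard results.

- *Minimax theorem* [18]. Infimum and supremum can be interchanged for a continuous biaffine function on two convex sets, one of which is compact.
- *Kingman's theorem* [19]. If $L_J$ is a stationary ergodic superadditive process indexed by intervals, with $0\le L_J\le C|J|$, then $L_{[1,N]}/N$ converges almost surely to a constant.

## 3. Balanced Incremental Delayed Subgradient Method

The parameters of the method are nonnegative numbers $w_j,\lambda_j$, $j\le N+m$, such that

$$\sum_{j:\,i_j=i}w_j=1,\qquad w_{N+i}>0,\qquad w_j>0\iff\lambda_j>0.$$

An index is *used* if $w_j>0$, and then we put $\sigma_j=w_j/\lambda_j$. Sums involving $\sigma_j$ or evaluation points run over used indices only. For $0\le t\le N$, define

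$$W_{it}=\sum_{j:\,i_j=i,\ s_j>t}w_j,\qquad\Lambda_{it}=\sum_{j:\,i_j=i,\ s_j>t}\lambda_j,$$

$$\theta_t=\frac{\sum_iW_{it}/\Lambda_{it}}{\sum_i1/\Lambda_{it}},\qquad\pi_{it}=\frac{W_{it}-\theta_t}{\Lambda_{it}}.\tag{3}$$

All four quantities are set to zero at $t=N+1$. Note that $\theta_0=1$ and $\sum_i\pi_{it}=0$. For $1\le t\le N+1$, put

$$\ell_t=\sum_{j:\,t\in I_j}w_j\sigma_j+\sum_i\Lambda_{it}\pi_{it}^2,\qquad M=\max_t\ell_t,\qquad D=\frac12\Big(M+\sum_j\lambda_jB_{i_j}^2\Big).$$

The first sum in $\ell_t$ measures the evaluations pending at time $t$. The second measures how unevenly the agents have spent their weights. We call $(w,\lambda)$ a *certificate of value $D$* if $\theta_t$ is nonincreasing.

---

**Algorithm 1** Balanced Incremental Delayed Subgradient Method

**Initialization:** Take a certificate. Set $\mathbf z[1]=(\mathbf u_0,\mathbf v_0)$ and $\mathbf q_i[1]=\mathbf 0$ for all $i$.

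**Iterative Step** ($t=1,\dots,N$): If $t$ is unused, set $\mathbf z[t+1]=\mathbf z[t]$. Otherwise, compute

$$\mathbf x_t=\mathbf z[s_t]-\sigma_t^{-1}\mathbf q_{i_t}[s_t],\qquad\mathbf g_t=\big(R_{\mathbf u}\widetilde\nabla_{\mathbf u}F_{i_t}(\mathbf x_t),\,-R_{\mathbf v}\widetilde\nabla_{\mathbf v}F_{i_t}(\mathbf x_t)\big),$$

$$\mathbf z[t+1]=P_{\mathcal Z}\Big[\mathbf z[t]-\frac{w_t}{M-\ell_t+w_t\sigma_t}\big(\mathbf g_t+\sigma_t(\mathbf z[t]-\mathbf x_t)\big)\Big].$$

In both cases, set $\mathbf q_i[t+1]=\mathbf q_i[t]+\pi_{it}(\mathbf z[t+1]-\mathbf z[t])$ for all $i$.

**Output:** $\widehat{\mathbf z}=\sum_{t=1}^{N+1}(\theta_{t-1}-\theta_t)\,\mathbf z[t]$.

---

**Remark 1.** The point $\mathbf x_t$ uses only answers before $s_t$, and $\widehat{\mathbf z}$ is a convex combination of feasible points. Thus Algorithm 1 is a method in the sense of Section 2. The vectors $\mathbf q_i$ play a role similar to consensus multipliers in primal–dual methods [15]. For $m=1$, zero delays and constant parameters, the algorithm reduces to that of [2].

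### 3.1. Technical Lemmata

Define $\mathbf x_j=\mathbf z[s_j]-\sigma_j^{-1}\mathbf q_{i_j}[s_j]$ for terminal indices as well. The first lemma shows that all agents have exactly the same weighted average point.

**Lemma 2.** *We have $\sum_i\mathbf q_i[t]=\mathbf 0$ for all $t$, and $\sum_{j:\,i_j=i}w_j\mathbf x_j=\widehat{\mathbf z}$ for all $i$.*

**Proof.** Put $\boldsymbol\Delta_t=\mathbf z[t+1]-\mathbf z[t]$. Then $\mathbf q_i[s]=\sum_{t<s}\pi_{it}\boldsymbol\Delta_t$, which gives the first claim. Moreover,

$$\sum_{j:\,i_j=i}\big(w_j\mathbf z[s_j]-\lambda_j\mathbf q_i[s_j]\big)=\mathbf z[1]+\sum_{t=1}^N(W_{it}-\Lambda_{it}\pi_{it})\boldsymbol\Delta_t=\mathbf z[1]+\sum_{t=1}^N\theta_t\boldsymbol\Delta_t=\widehat{\mathbf z}.\qquad\square$$

Given the vectors $\mathbf g_t$, the recursion acts separately on the two blocks. In the next lemma, all vectors are restricted to one block, with constraint set $\mathcal C$ and radius $R_\bullet$.

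**Lemma 3.** *For every $\mathbf y\in\mathcal C$,*

$$\sum_{t\le N}w_t\langle\mathbf g_t,\mathbf x_t-\mathbf y\rangle+R_\bullet\sum_iw_{N+i}B_i\|\mathbf x_{N+i}-\mathbf y\|\le R_\bullet^2D.$$

**Proof.** Define

$$V_t(\mathbf y)=\frac{M-\ell_t}2\|\mathbf y-\mathbf z[t]\|^2+\sum_{j:\,t\in I_j}\frac{w_j\sigma_j}2\|\mathbf y-\mathbf x_j\|^2+\sum_i\frac{\Lambda_{it}}2\big\|\mathbf q_i[t]+\pi_{it}(\mathbf y-\mathbf z[t])\big\|^2.$$

Its Hessian is $M$ times the identity, and $V_1(\mathbf y)=\frac M2\|\mathbf y-\mathbf z[1]\|^2$.

Let $t\le N$ be used, and put $\kappa_t=M-\ell_t+w_t\sigma_t$. The point $\mathbf z[t+1]$ minimizes over $\mathcal C$ the nonnegative, $\kappa_t$-strongly convex function

$$\frac{M-\ell_t}2\|\mathbf y-\mathbf z[t]\|^2+\frac{\lambda_t}2\|\mathbf g_t+\sigma_t(\mathbf y-\mathbf x_t)\|^2.$$

On $\mathcal C$, this function is therefore at least $\frac{\kappa_t}2\|\mathbf y-\mathbf z[t+1]\|^2$. Expanding its second term gives

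$$V_t(\mathbf y)-w_t\langle\mathbf g_t,\mathbf x_t-\mathbf y\rangle+\frac{\lambda_t}2\|\mathbf g_t\|^2\ge V_t^+(\mathbf y),\tag{4}$$

where

$$V_t^+(\mathbf y)=\frac{\kappa_t}2\|\mathbf y-\mathbf z[t+1]\|^2+\sum_{j\ne t:\ t\in I_j}\frac{w_j\sigma_j}2\|\mathbf y-\mathbf x_j\|^2+\sum_i\frac{\Lambda_{it}}2\big\|\mathbf q_i[t+1]+\pi_{it}(\mathbf y-\mathbf z[t+1])\big\|^2.$$

For an unused $t$, we take $\kappa_t=M-\ell_t$, and then $V_t^+=V_t$.

We claim that $V_t^+=V_{t+1}$. The Hessians agree, so it suffices to compare values and gradients at $\mathbf z[t+1]$. The windows containing $t+1$ are those in the middle sum of $V_t^+$ together with those starting at $t+1$. Omit the common windows and write $\mathbf q_i=\mathbf q_i[t+1]$.

A new window $j$ of agent $i$ contributes the value $\frac{\lambda_j}2\|\mathbf q_i\|^2$ and the gradient $w_j\mathbf q_i$. Hence both values equal $\frac12\sum_i\Lambda_{it}\|\mathbf q_i\|^2$. The two gradients are

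$$\sum_i(W_{it}-\theta_t)\mathbf q_i\qquad\text{and}\qquad\sum_i(W_{it}-\theta_{t+1})\mathbf q_i,$$

which agree by Lemma 2. This proves the claim.

Now sum (4) over $t$. The lemma follows from $\|\mathbf g_t\|\le R_\bullet B_{i_t}$ and

$$V_{N+1}(\mathbf y)\ge\sum_i\frac{w_{N+i}^2}{2\lambda_{N+i}}\|\mathbf x_{N+i}-\mathbf y\|^2\ge\sum_i\Big(R_\bullet w_{N+i}B_i\|\mathbf x_{N+i}-\mathbf y\|-\frac{\lambda_{N+i}}2R_\bullet^2B_i^2\Big).\qquad\square$$

Next we construct certificates by duality. The monotonicity of $\theta$, which makes the output feasible, turns out to follow from optimality.

**Lemma 4.** *For every $\eta\in(0,1)$, there is a certificate supported on $\bigcup_iT_i$ with*

$$D\le\mathcal E(\mathcal S)+2\eta B+\tfrac\eta2\log(N+1).$$

**Proof.** *Step 1: construction.* Let $w,\lambda\ge0$ be supported on $\bigcup_iT_i$, with $\sum_{j\in T_i}w_j=1$ and $w_{N+i}\ge\eta$. Treat $\theta_1,\dots,\theta_N$ as free variables, and write

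$$\ell_t=\sum_{j:\,t\in I_j}\frac{w_j^2}{\lambda_j}+\sum_i\frac{(W_{it}-\theta_t)^2}{\Lambda_{it}}.$$

The second sum is absent for $t=N+1$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, these functions are closed and convex. The function

$$\sum_j\lambda_jB_{i_j}^2+\eta\log\sum_te^{\ell_t/\eta}\tag{5}$$

has compact sublevel sets and hence a minimizer. At this minimizer, let $\rho$ be the probability vector proportional to $(e^{\ell_t/\eta})_t$. Since log-sum-exp is increasing and has gradient $\rho$ there, the same point minimizes

$$\Psi=\sum_j\lambda_jB_{i_j}^2+\sum_t\rho_t\ell_t.$$

Also, $\max_t\ell_t\le\sum_t\rho_t\ell_t+\eta\log(N+1)$, because the entropy of $\rho$ is at most $\log(N+1)$.

Finiteness forces $\lambda_{N+i}>0$, so $\Lambda_{it}>0$ for $t\le N$. Stationarity in $\theta$ gives (3). Put $a_{it}=\rho_t\pi_{it}$, so that $\sum_ia_{it}=0$.

The linearization of $(W-\theta)^2/\Lambda$ at the minimizer is $2\pi_{it}(W-\theta)-\pi_{it}^2\Lambda$. Replacing these differentiable terms by their linearizations preserves both optimality and the value. Thus $(w,\lambda)$ minimizes

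$$\sum_i\sum_{j\in T_i}\Big(2A_i(s_j)w_j+Q_i(s_j)\lambda_j+\rho(I_j)\frac{w_j^2}{\lambda_j}\Big),\tag{6}$$

and the minimum equals $\Psi$.

Since $w_{N+i}>0$, optimality in $\lambda_{N+i}$ forces $Q_i(N+1)>0$. Hence $(\rho,a)$ is admissible and every $Q_i(s_j)$ is positive. Optimality in $\lambda_j$ now shows that $\lambda_j>0$ exactly when $w_j>0$, and that

$$Q_i(s_j)=\sigma_j^2\,\rho(I_j)\qquad\text{for used }j\in T_i.\tag{7}$$

After minimization in $\lambda$, expression (6) is $2\sum_i\sum_{j\in T_i}w_jc_i(I_j)$. Compare with the weights that put $\eta$ on each terminal index and $1-\eta$ on a best index of each agent. Lemma 1 gives $\Psi/2\le\mathcal E+2\eta B$, which proves the bound on $D$.

*Step 2: monotonicity.* For $1\le t\le N$, definition (3) gives

$$\Lambda_{i,t-1}(\pi_{i,t-1}-\pi_{it})=\lambda_j(\sigma_j-\pi_{it})+\theta_t-\theta_{t-1}.\tag{8}$$

Here $j$ is the used index of agent $i$ with $s_j=t$; if there is none, its term is omitted. We prove by backward induction on $t$ that

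- (a) $\pi_{it}\le\sigma_j$ for every used $j\in T_i$ with $s_j=t$;
- (b) $\theta_t\le\theta_{t-1}$.

Statement (a) implies (b): divide (8) by $\Lambda_{i,t-1}$ and sum over $i$, which makes the left side vanish.

Suppose that both statements hold after time $t$, but $\pi_{it}>\sigma_j$. Let $k$ be the next used index in $T_i$. By (8) and (b), $\pi_{is}$ is nondecreasing for $t\le s<s_k$, so it exceeds $\sigma_j>0$ there. By (7),

$$\sigma_j^2\rho(I_j)=\sum_{t\le s<s_k}\rho_s\pi_{is}^2+\sigma_k^2\rho(I_k).\tag{9}$$

If $s_k>j$, the sum alone exceeds the left side, a contradiction.

Otherwise, $s_k\le j<k\le N$. Applying (8), (a) and (b) at time $s_k$ yields

$$\Lambda_{i,s_k-1}\pi_{i,s_k-1}\le\Lambda_{is_k}\pi_{is_k}+\lambda_k\sigma_k\le\Lambda_{i,s_k-1}\sigma_k.$$

Hence $\sigma_k>\sigma_j$. Since $[t,s_k-1]\cup I_k$ contains $I_j$, this again contradicts (9). The induction is complete, and $\theta_N\ge0=\theta_{N+1}$ by (3). □

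The lower bound uses a randomly rotated maximum of affine functions, a standard device [4,8,14]. We state it in a form that also covers networks.

**Lemma 5.** *Let the sets $\mathcal P_t\subset[1,t-1]$ satisfy $\mathcal P_s\subset\mathcal P_t$ whenever $s\in\mathcal P_t$. For each agent $i$, let $T_i'$ be a set of its indices containing $N+i$. Let $\mathbf h_j\in\mathbb R^n$ satisfy $\|\mathbf h_j\|\le B_i$ for $j\in T_i'$, and let $\|\boldsymbol\xi\|\le1$. For each $t\le N$, assume that $\bar t=\max\{j\in T_{i_t}':j\le t\}$ exists, and put $H_t=\operatorname{span}\{\mathbf h_j:j\in T_{i_t}',\ j\le t\}$. Suppose that*

*(i) $\mathbf h_j-\mathbf h_{\bar t}\perp H_s$ whenever $s\in\mathcal P_t$, $j\in T_{i_t}'$ and $j>t$;*

*(ii) $\sum_i\mathbf h_{N+i}\perp H_s$ for all $s\le N$.*

*Then every method whose points $\mathbf u_t,\mathbf v_t$ use only the answers in $\mathcal P_t$ has worst-case expected gap at least $Rc$, where*

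$$c=\sum_i\min_{j\in T_i'}\langle\mathbf h_j,\boldsymbol\xi\rangle.$$

*This holds even if the output need not be feasible.*

**Proof.** First consider minimization over the unit ball. Fix $\delta\in(0,1)$, and let $U:\mathbb R^n\to\mathbb R^p$ be a uniformly random linear isometry. Define

$$f_i(\mathbf x)=\max\Big\{B_i(\|\mathbf x\|-2),\ \max_{j\in T_i'}\big[(1-\delta)\langle U\mathbf h_j,\mathbf x\rangle-j\delta\big]\Big\},\qquad f=\sum_if_i.$$

Each $f_i$ is convex and $B_i$-Lipschitz. We have $f\ge-2B$ everywhere and $f(-U\boldsymbol\xi)\le-(1-\delta)c$. The oracle returns a fixed subgradient of the first maximal piece. If $\|\mathbf x\|\ge2/\delta$, only the norm piece is maximal, and $f(\mathbf x)\ge0$.

Consider a simulated run in which step $t$ is answered after deleting the pieces with $j>t$. By induction, its query $\mathbf x_t$ depends only on the seed and on the restriction of $U$ to $\sum_{s\in\mathcal P_t}H_s$. Condition on these data. For a fixed vector $\mathbf b$ orthogonal to that subspace, $U\mathbf b$ is uniform on a sphere of radius $\|\mathbf b\|$ in a space of dimension at least $p-n$. Therefore,

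$$\mathbb P\big(\|\mathbf x_t\|\le2/\delta,\ |\langle U\mathbf b,\mathbf x_t\rangle|\ge\delta\big)\le\frac{4\|\mathbf b\|^2}{\delta^4(p-n)}.$$

Apply this to the vectors in (i). The same estimate applies to the output $\widehat{\mathbf x}$ and the vector in (ii). As $p\to\infty$, with probability tending to one, none of these finitely many events occurs.

In that case, each deleted piece is strictly below either the piece $\bar t$ or the norm piece. The simulated and actual runs then coincide. If $\|\widehat{\mathbf x}\|\le2/\delta$, the terminal pieces give $f(\widehat{\mathbf x})\ge-\delta-m(N+m)\delta$; otherwise $f(\widehat{\mathbf x})\ge0$. Letting $p\to\infty$ and then $\delta\to0$ proves the lower bound $c$.

For (1), take balls centered at the origin, an independent copy $(f_i')$ of $(f_i)$, and

$$F_i(\mathbf u,\mathbf v)=R_{\mathbf u}f_i(\mathbf u/R_{\mathbf u})-R_{\mathbf v}f_i'(\mathbf v/R_{\mathbf v}).$$

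The opponent's points do not affect the answers, and the gap is the sum of two minimization errors. Conditioning on either family makes it part of the seed, so the bound above applies to the other family. □

### 3.2. Exact Error for a Fixed Schedule

**Theorem 1.** *Under Assumption 1, every schedule satisfies*

$$\operatorname{Err}(\mathcal S)=R\,\mathcal E(\mathcal S).$$

*Algorithm 1 with a certificate of value $D$ guarantees $\operatorname{gap}(\widehat{\mathbf z})\le RD$, and the infimum of $D$ over all certificates is $\mathcal E(\mathcal S)$.*

**Proof.** Fix $(\mathbf u,\mathbf v)\in\mathcal Z$ and define the convex function

$$\phi_i(\mathbf u',\mathbf v')=F_i(\mathbf u',\mathbf v)-F_i(\mathbf u,\mathbf v').$$

Write $\mathbf x_j=(\mathbf u_j,\mathbf v_j)$. For a used step $t\le N$ of agent $i$, the two subgradient inequalities give

$$\phi_i(\mathbf x_t)\le\langle\widetilde\nabla_{\mathbf u}F_i(\mathbf x_t),\mathbf u_t-\mathbf u\rangle-\langle\widetilde\nabla_{\mathbf v}F_i(\mathbf x_t),\mathbf v_t-\mathbf v\rangle.\tag{10}$$

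For $j=N+i$, Lipschitz continuity gives $\phi_i(\mathbf x_j)\le B_i(\|\mathbf u_j-\mathbf u\|+\|\mathbf v_j-\mathbf v\|)$. By Lemma 2,

$$\phi_i(\widehat{\mathbf z})\le\sum_{j:\,i_j=i}w_j\phi_i(\mathbf x_j).$$

Sum over $i$ and apply Lemma 3, divided by $R_\bullet$, in each block. This gives $\sum_i\phi_i(\widehat{\mathbf z})\le RD$, and hence $\operatorname{gap}(\widehat{\mathbf z})\le RD$. By Lemma 4,

$$\operatorname{Err}(\mathcal S)\le R\inf D\le R\,\mathcal E(\mathcal S).$$

Conversely, let $(\rho,a)$ be admissible. Apply Lemma 5 with $\mathcal P_t=[1,s_t-1]$, $T_i'=T_i$, and the vectors $\mathbf h_j=\mathbf h_{i_j}(I_j)$ and $\boldsymbol\xi$ of Lemma 1. Here $H_s\subset\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s)$.

The window $I_t$ contains a window indexed by $T_{i_t}$. Thus $\bar t$ exists, and every $j\in T_{i_t}$ with $j\ge\bar t$ has $s_j\ge s_t$. The corresponding vectors agree before coordinate $s_t$, which proves (i). Condition (ii) follows from $\sum_ia_{it}=0$. Hence

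$$\operatorname{Err}(\mathcal S)\ge R\sum_i\min_{j\in T_i}c_i(I_j),$$

and taking the supremum completes the proof. □

In particular, randomized evaluation points and fresh knowledge of the opponent do not improve the optimal worst-case error. For minimization, function values do not improve it either, since the simulation in Lemma 5 reproduces them. The parameters of Algorithm 1 come from the convex problem (5), which depends only on the schedule and the constants $B_i$.

**Remark 2.** Suppose, as in [1], that the partial subgradients are bounded by $B_i$ only on $\mathcal Z$. A standard reduction (compare [20]) keeps all evaluations feasible and loses at most a factor $\sqrt2$.

Put $\bar{\mathbf x}_j=P_{\mathcal Z}(\mathbf x_j)$ and evaluate at $\bar{\mathbf x}_t$. In each block, let $\mathbf n$ be the unit vector along $\mathbf x_t-\bar{\mathbf x}_t$, or zero if the two points coincide. Replace the signed subgradient $\mathbf g$ by $\mathbf g'=\mathbf g+(B_i-\langle\mathbf g,\mathbf n\rangle)\mathbf n$. Then $\|\mathbf g'\|\le\sqrt2B_i$, and for feasible $\mathbf y$,

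$$\langle\mathbf g',\mathbf x_t-\mathbf y\rangle\ge\langle\mathbf g,\bar{\mathbf x}_t-\mathbf y\rangle+B_i\|\mathbf x_t-\bar{\mathbf x}_t\|.$$

At terminal indices, $\|\bar{\mathbf x}_j-\mathbf y\|+\|\mathbf x_j-\bar{\mathbf x}_j\|\le\sqrt2\|\mathbf x_j-\mathbf y\|$. By Lemma 2, the extra distance terms bound the change in $\phi_i$ between the feasible points $\sum_{j:\,i_j=i}w_j\bar{\mathbf x}_j$ and $\widehat{\mathbf z}$. The upper bound therefore holds with the constants $\sqrt2B_i$.

### 3.3. Sharp Rates for Stationary Schedules

For an interval $J$ and $x\in\mathbb R^m$, let $L_J(x)$ be the largest value of $\sum_tx_{i_t}^2$ over sets of steps whose intervals $[t-d_t,t]$ are pairwise disjoint and contained in $J$. Put

$$\chi_J=\sup\Big\{\sum_iB_ix_i:\ L_J(x)\le1\Big\}.$$

**Lemma 6.** *(i) For nonzero $x\ge0$,*

$$\mathcal E\ge\frac{\sum_iB_ix_i}{\sqrt{L_{[1,N]}(x)+2\|x\|_\infty^2}}.$$

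*(ii) If $[1,N]$ contains $n$ disjoint intervals $J$ with $\chi_J\le\bar\chi<\infty$, then $\mathcal E\le\bar\chi/\sqrt n+B/n$.*

**Proof.** (i) Take $a=0$; by continuity, $\rho$ may then have zero entries. Put mass $L_{[1,t]}(x)-L_{[1,t-1]}(x)$ at each $t\le N$, and additional mass $\|x\|_\infty^2$ at $1$ and at $N+1$. Every window of agent $i$ has mass at least $x_i^2$. Normalize and substitute in (2).

(ii) Fix an admissible pair, and let $c$ be its objective value. For one of the intervals $J$, let $x_i$ be the minimum of $\sqrt{\rho(I_t)}$ over the steps of agent $i$ with $[t-d_t,t]\subset J$. Such steps exist because $\chi_J<\infty$. Then $L_J(x)\le\rho(J)$.

Put $e_{iJ}=\sum_{t\in J}a_{it}^2/\rho_t$. Within $J$, the function $A_i$ differs from $A_i(\min J)$ by at most $\sqrt{\rho(J)e_{iJ}}$. Since $\sum_iA_i(\min J)=0$, we obtain

$$c\le\bar\chi\sqrt{\rho(J)}+\sum_i\sqrt{\rho(J)e_{iJ}}.$$

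Summing over the $n$ intervals and applying the Cauchy–Schwarz inequality gives $nc\le\bar\chi\sqrt n+B$. □

**Theorem 2.** *Let $(i_t,d_t)_{t\in\mathbb Z}$ be stationary and ergodic, and suppose that every agent occurs with positive probability. Let $\mathcal S_N$ consist of steps $1,\dots,N$. Almost surely, $L_{[1,N]}(x)/N$ converges for all $x$ to the square $L(x)$ of a deterministic norm, and*

$$\lim_{N\to\infty}\sqrt N\,\mathcal E(\mathcal S_N)=\chi:=\max\Big\{\sum_iB_ix_i:\ L(x)\le1\Big\}.$$

*The same conclusion holds for every periodic schedule in which all agents occur.*

Here $R\,\mathcal E(\mathcal S_N)$ is the optimal error when the realized schedule is known in advance.

**Proof.** The process $L_J(x)$ is superadditive, so Kingman's theorem gives convergence for all rational $x$. The functions $\sqrt{L_{[1,N]}/N}$ are seminorms bounded by $\|\cdot\|_\infty$. They therefore converge uniformly on bounded sets to a seminorm $\sqrt L$.

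For some $d$, the steps of agent $i$ with delay at most $d$ have positive frequency. Those in one residue class modulo $d+1$ have disjoint windows. Hence $\sqrt L$ is a norm, and $\sqrt h\,\chi_{[1,h]}\to\chi$ almost surely as $h\to\infty$. Lemma 6(i) gives $\liminf\sqrt N\,\mathcal E\ge\chi$.

Fix $\delta\in(0,1/2)$. Choose $h$ so large that $\chi_{[1,h]}\le(1+\delta)\chi/\sqrt h$ with probability at least $1-\delta$. Apply Birkhoff's ergodic theorem to the translates of this event, and choose the best residue class modulo $h$. For all large $N$, this gives at least $(1-2\delta)N/h$ disjoint intervals with the same bound. Lemma 6(ii) yields

$$\limsup\sqrt N\,\mathcal E\le\frac{(1+\delta)\chi}{\sqrt{1-2\delta}},$$

and we let $\delta\to0$.

A periodic schedule becomes stationary and ergodic after a uniformly random shift. Each shift has positive probability, so the conclusion holds for each of them. □

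### 3.4. Exact Error for Networks

In a network, different agents may know incomparable sets of answers. We describe a *network* by agents $i_t$ and sets $\mathcal P_t\subset[1,t-1]$ with two properties:

- $\mathcal P_s\subset\mathcal P_t$ whenever $s\in\mathcal P_t$;
- $\mathcal P_t$ contains all earlier steps of agent $i_t$.

The points of step $t$ use only the answers in $\mathcal P_t$, and the output uses all $N$ answers. This covers directed, time-varying and delayed links with a known timetable and unrestricted messages, provided that each agent performs its evaluations sequentially. Steps that cannot influence the output are discarded.

Let $\mathcal E_{\rm net}$ be the maximum of $\sum_i\min_{j:\,i_j=i}\langle\mathbf h_j,\boldsymbol\xi\rangle$ over vectors with $\|\boldsymbol\xi\|\le1$ and $\|\mathbf h_j\|\le B_{i_j}$, $j\le N+m$, subject to

$$\langle\mathbf h_t-\mathbf h_{N+i_t},\mathbf h_s\rangle=0\quad(t\le N,\ s\in\mathcal P_t),\qquad\Big\langle\sum_i\mathbf h_{N+i},\mathbf h_s\Big\rangle=0\quad(s\le N).\tag{11}$$

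This is a semidefinite program in a Gram matrix of order $N+m+1$.

**Theorem 3.** *Under Assumption 1, the optimal worst-case expected gap on a known network is exactly $R\,\mathcal E_{\rm net}$ if the output may lie outside $\mathcal Z$. For feasible outputs, it lies between $R\,\mathcal E_{\rm net}$ and $2R\,\mathcal E_{\rm net}$.*

**Proof.** For the lower bound, apply Lemma 5 with all indices, so that $\bar t=t$. If $s\in\mathcal P_t$, every generator of $H_s$ has its index in $\mathcal P_t$. That index also lies in $\mathcal P_j$ for every later step $j$ of agent $i_t$. Thus (11) implies (i) and (ii).

For the upper bound, we follow the idea of Drori and Taylor [6] of turning multipliers of orthogonality conditions into step sizes. Let $w>0$ have total weight one on the indices of each agent, and define

$$\mathcal L=\sum_jw_j\langle\mathbf h_j,\boldsymbol\xi\rangle+\sum_{t\le N}\sum_{s\in\mathcal P_t}\beta_{ts}\langle\mathbf h_t-\mathbf h_{N+i_t},\mathbf h_s\rangle+\sum_{s\le N}\beta_s\Big\langle\sum_i\mathbf h_{N+i},\mathbf h_s\Big\rangle.$$

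The Gram matrices satisfying the norm bounds form a compact convex set. The infimum of $\mathcal L$ over $(w,\beta)$ equals the objective of the semidefinite program if (11) holds, and $-\infty$ otherwise. By the minimax theorem, for each $\eta>0$ there is $(w,\beta)$ such that $\mathcal L\le\mathcal E_{\rm net}+\eta$ under the norm bounds alone.

Place the initial point at the origin. With $\mathbf g_t$ as in Algorithm 1, use

$$\mathbf x_t=w_t^{-1}\sum_{s\in\mathcal P_t}\beta_{ts}\mathbf g_s,\qquad\widehat{\mathbf z}=\sum_{s\le N}\beta_s\mathbf g_s.$$

Fix $\mathbf y=(\mathbf u,\mathbf v)\in\mathcal Z$, and define $\phi_i$ as in Theorem 1. Let $\mathbf h_t=(\widetilde\nabla_{\mathbf u}F_{i_t},-\widetilde\nabla_{\mathbf v}F_{i_t})(\mathbf x_t)$, and choose $\mathbf h_{N+i}\in\partial\phi_i(\widehat{\mathbf z})$. By (10) and $\phi_i(\mathbf y)=0$,

$$\phi_i(\widehat{\mathbf z})\le\langle\mathbf h_t,\mathbf x_t-\mathbf y\rangle+\langle\mathbf h_{N+i},\widehat{\mathbf z}-\mathbf x_t\rangle\quad(i_t=i),\qquad\phi_i(\widehat{\mathbf z})\le\langle\mathbf h_{N+i},\widehat{\mathbf z}-\mathbf y\rangle.$$

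Sum these inequalities with weights $w$. Each block contributes $R_\bullet\mathcal L$, evaluated at that block of the vectors $\mathbf h_j$ and $\boldsymbol\xi=-\mathbf y/R_\bullet$. Hence the gap is at most $R(\mathcal E_{\rm net}+\eta)$.

For a feasible output, apply this method to

$$F_i+B_i\operatorname{dist}(\mathbf u,\mathcal X)-B_i\operatorname{dist}(\mathbf v,\mathcal Y),$$

whose constants are $2B_i$, and project the output. By Lipschitz continuity, the original gap of the projected point is at most the penalized gap of the unprojected point. □

## 4. Examples

By Theorem 1, each value of $\mathcal E$ below, multiplied by $R$, is the optimal error of the schedule.

### 4.1. The Case of Delays Counted in Cycles

Consider $K$ cycles with the information pattern of the IDSM, where $\mu_i^k=\tau_i^k$. Step $km+i$, for $0\le k<K$, belongs to agent $i$ and has delay $m\tau_i^k+i-1$.

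**Corollary 1.** *(i) If $\tau_i^k=\tau$ for all $i,k$, or if $\tau_i^k=k\bmod(\tau+1)$ for all $i,k$, then*

$$\mathcal E=\frac B{\sqrt{\lceil K/(\tau+1)\rceil+1}}.$$

*(ii) If $\tau_i^k=\tau_i$, then $\sqrt K\,\mathcal E\to\sum_iB_i\sqrt{\tau_i+1}$ as $K\to\infty$.*

*(iii) If $\tau_i^k=(k-o_i)\bmod(\tau+1)$ with phases $o_i\in[0,\tau]$, then*

$$K\mathcal E^2\to(\tau+1)\sum_{o=0}^{\tau}\Big(\sum_{i:\,o_i=o}B_i\Big)^2.$$

**Proof.** (i) Put $n=\lceil K/(\tau+1)\rceil$. Take $a=0$, and place equal masses at $N+1$ and at the first step of each cycle divisible by $\tau+1$. Every window contains one of these points, which gives the lower bound.

Conversely, there are $n+1$ disjoint intervals $J$, including $\{N+1\}$, in which every agent has a window starting at $\min J$. For constant delays, take cycle $0$ and the subsequent groups of $\tau+1$ cycles. For the second pattern, take the cycles divisible by $\tau+1$. Each such interval bounds the objective of (2) by $B\sqrt{\rho(J)}$, and one of them has mass at most $1/(n+1)$.

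(ii) An untruncated window of agent $i$ contains the first steps of $\tau_i+1$ cycles and lies within those cycles. Hence $mL(x)=\max_ix_i^2/(\tau_i+1)$, and Theorem 2 applies.

(iii) Every untruncated window of agent $i$ contains a window of that agent lying within a single cycle congruent to $o_i$. Windows within the same cycle intersect. Hence

$$mL(x)=\frac1{\tau+1}\sum_o\max_{i:\,o_i=o}x_i^2,$$

with an empty maximum equal to zero. Apply Theorem 2. □

By (i) and monotonicity, synchronized cyclic delays are as costly as any pattern bounded by $\tau$. Now suppose that the $B_i$ are equal and the phases split the agents into $\tau+1$ equal groups. Then (iii) gives $\sqrt K\,\mathcal E\to B$, the same limit as for $\tau=0$. The certificate of Lemma 4 uses asymptotically at most a fraction $1/(\tau+1)$ of the evaluations.

### 4.2. The Case of Delays Counted in Steps

Suppose first that all $d_t=0$ and that the order is stationary and ergodic, with frequencies $\nu_i>0$. Then $L(x)=\sum_i\nu_ix_i^2$, so Theorem 2 gives

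$$N\mathcal E^2\to\sum_i\frac{B_i^2}{\nu_i}.$$

For the cyclic order, we can also describe the regime of many agents and few passes.

**Theorem 4.** *Let $m,K\ge2$, $N=mK$, $i_t\equiv t\pmod m$, $d_t=d$ and $B_i=B/m$. Put $C=\sqrt{12}\,K/\sqrt{1-m^{-2}}$. Then*

$$\max\Big\{\frac1{\sqrt{\lceil N/(d+1)\rceil+1}},\ \frac1{C+3}\Big\}\le\frac{\mathcal E}B\le\sqrt{\frac{d+1}{m(K-1)}}+\frac1{\sqrt{12}\,(K-1)}.$$

**Proof.** *Upper bound.* Let $\psi(s)$ be $(N+1-s)/(N+1-m)$ clipped to lie between $0$ and $1$. For $j\le N$, put $w_j=\psi(j)-\psi(j+m)$. These weights sum to one for each agent and are at most $1/(K-1)$. Thus $\sum_jw_j^2\le m/(K-1)$.

For fixed $t\ge1$, the remaining weights $W_{it}$ are the values of $\psi$ at $t+d+1,\dots,t+d+m$. Let $\vartheta_t$ be its value at the midpoint of these numbers. Then

$$\sum_i(W_{it}-\vartheta_t)^2\le\frac{m(m^2-1)}{12(N+1-m)^2}\le\frac m{12(K-1)^2}.$$

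Bound each minimum in (2) by the $w$-average. Since $\sum_ia_{it}=0$, the objective is at most

$$\sum_{i,t}a_{it}(W_{it}-\vartheta_t)+\frac Bm\sum_{j\le N}w_j\sqrt{\rho(I_j)}.$$

Apply the Cauchy–Schwarz inequality to both sums, using $\sum_{i,t}a_{it}^2/\rho_t\le B^2/m$ and $\sum_{j\le N}\rho(I_j)\le d+1$.

*First lower bound.* Take $a=0$ and equal masses at $N+1$ and at the steps congruent to $1$ modulo $d+1$.

*Second lower bound.* Let $\varphi$ be the $m$-periodic sequence with

$$\varphi(s)=1-\frac{6s(m-s)}{m^2-1},\qquad0\le s\le m.$$

It has mean zero, $|\varphi|\le1$, and its squared increments sum to $12m/(m^2-1)$ over a period. Put $\kappa=B/(m(C+3))$. Define $a$ by $A_i(s)=\kappa\varphi(s-i)$ for $2\le s\le N+1$, and set

$$\rho_1=\frac1{C+3},\qquad\rho_t=\frac C{(C+3)(N-1)}\quad(2\le t\le N),\qquad\rho_{N+1}=\frac2{C+3}.$$

We have $|a_{i1}|\le\kappa$ and $\sum_{t\ge2}a_{it}^2\le\kappa^2C^2/N$. Therefore,

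$$Q_i(N+1)\ge\kappa^2(C+3)^2-\kappa^2(C+3)(1+C)=2\kappa^2(C+3).$$

So the pair is admissible, and $c_i(\{N+1\})\ge-\kappa+2\kappa=\kappa$. For a step $t\ge2$ of agent $i$, we have $c_i(\{t\})\ge A_i(t)=\kappa$. Also, $c_1(\{1\})=B_1\sqrt{\rho_1}\ge\kappa$. By Lemma 1, every window has value at least $\kappa$, so $\mathcal E\ge m\kappa$. □

Let $K\to\infty$ and $N/(d+1)\to\infty$. Theorem 4 gives

$$\mathcal E\sim B\sqrt{\frac{d+1}N}\quad\text{if }\frac{(d+1)K}m\to\infty,\qquad\qquad\mathcal E\sim\frac B{\sqrt{12}\,K}\quad\text{if }\frac{(d+1)K}m\to0.$$

Thus, in the cyclic order, delays with $d+1=o(m/K)$ do not change even the leading constant of the optimal error.

## 5. Conclusions

For Lipschitz convex–concave sums in unrestricted dimension, we determined the exact optimal error of every known schedule that gives both players the same delays. A projected incremental method with two correction terms attains this error to any tolerance. Delay patterns can therefore be compared exactly through the concave program (2). The formula gives sharp constants for stationary and cyclic schedules, and it shows that patterns with the same delay bound can differ in error by a factor of $\sqrt{\tau+1}$.

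We have not determined the exact error when the schedule is revealed online or when the two players have different delays. On general networks with feasible outputs, a factor of at most two remains between our bounds.
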